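\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\MAC}{\mathrm{MAC}}
\newcommand{\pop}{\mathrm{pop}}
\newcommand{\Jac}{\mathrm{Jac}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\tS}{\widetilde S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{\bf The Limit Distribution of the Maximum Adjusted Chi-squared Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
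A statistical model can be checked by simulating responses from it at the observed covariates and comparing the two samples. \citet{jiang2020} does this with the Maximum Adjusted Chi-squared (MAC) statistic, a maximum over pairs of $k$ locations. That paper proves a null bound of order $\sqrt{n\log k}$ when the cell probabilities are bounded below, and leaves the limit distribution open. We find the limit for locations sampled from the data, under a regularity condition on the joint density, for every $k\to\infty$ up to the pooled sample size. If covariate and response have total dimension $d\ge3$, the distribution function of $\MAC-2\log k-6\log\log k-2\log\log\log k$ converges to $\exp\{-\frac38(d-2)e^{-x/2}\}$. If $d=2$, the triple logarithm disappears and the constant depends on $k/n$. The limits do not depend on the distribution of the data, and they are unchanged when the model parameters are estimated. We also give a sharper concentration inequality with no condition on the cells.
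\end{abstract}

\section{Introduction}

A fitted model is useful for prediction only if data simulated from it resemble the data at hand. \citet{jiang2020} turns this principle into a test. One response is simulated at each of the $n$ observed covariates, and $k$ locations are chosen. Each pair of locations cuts the sample space into four cells, on which the observed and simulated samples are compared by a chi-squared statistic. The largest of these statistics is called MAC. How large is it when the model is correct?

Consider, for example, $Y=X_1+X_2+\varepsilon$ with $X_1,X_2,\varepsilon$ independent standard normal, and draw $k=n$ locations from the pooled sample. Theorem 3 of \citet{jiang2020} gives the order $\sqrt{n\log n}$ if all cell probabilities stay above a positive constant, which is not the case here. Counting the pairs of locations suggests the value $4\log n$. We prove that in fact
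\[
\PP(\MAC\le 2\log n+6\log\log n+2\log\log\log n+x)\to\exp\left(-\tfrac38e^{-x/2}\right),
\]
whether the regression coefficients are known or estimated by least squares.

MAC statistics originate in \citet{jiang2022}, where a different local statistic is used for independent samples, and bounds on its maximum are applied to variable screening. Partitions generated by pairs of observations appear earlier in \citet{heller2013}. \citet{jiang2020} poses the limit distribution of MAC as an open problem, and we know of no solution since. The conditional Kolmogorov test of \citet{andrews1997} treats the same hypothesis with an unstandardized supremum, whose null limit depends on the model.

The closest limit theorems concern scan statistics. \citet{sv1995}, \citet{kabluchko2011} and \citet{sharpnack2016} obtain Gumbel limits for the largest standardized sum of Gaussian noise over intervals, cubes or rectangles. For labelled random points, \citet{walther2010} and \citet{rohde2011} construct optimal multiscale tests calibrated by permutation. \citet{lan2026} give a Gumbel approximation for a covariance-adjusted maximum over data-centred balls of one common radius. These results do not cover MAC. Its windows form a random set with varying radii and shapes, its two samples share their covariates, and each local statistic adds two squares that live on very different scales. The last feature produces a constraint of the kind known from the generalized random energy model \citep{bovier2004}, which enters the constant $3/8$. Our proof builds on the local analysis of \citet{pickands1969} and on the truncated second moment method \citep{kistler2014}.

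Section 2 states the results and the resulting test. Section 3 gives examples and critical values, and Section 4 discusses the scope. All proofs are in the Appendix.

\section{Statistical Model Assessment}

We first describe the data, then the statistic and its distribution, and finally the test.

\subsection{Regression Model}

The data consist of $n$ \emph{records} $(X_m,Y_m,Y_m^*)\in\RR^p\times\RR^q\times\RR^q$, where $Y_m$ is observed and $Y_m^*$ is simulated from the working model at $X_m$. The dimensions $p,q\ge1$ are fixed, and $d=p+q$. Each record gives two \emph{points} $(X_m,Y_m)$ and $(X_m,Y_m^*)$, which we call \emph{twins}. If the working model is fully specified, the records are i.i.d., and its correctness is the hypothesis
\[
H_0:\quad Y\text{ and }Y^*\text{ are conditionally i.i.d.\ given }X.
\]

\head{Assumption A.} The law $\mu$ of $(X,Y)$ has a positive, continuously differentiable density $f$ on $\RR^d$, and for some $c_0\ge1$,
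\[
|\nabla\log f(\bz)|\le c_0(1+|\bz|)^{c_0},\qquad f(\bz)\le c_0\exp(-|\bz|^{1/c_0}).
\]

If the working model has unknown parameters, we use the parametric bootstrap.

\head{Assumption B.} The pairs $(X_m,Y_m)$ are i.i.d., and $Y$ has conditional density $f_{\theta_0}(\by|\bx)$, where $\{f_\theta\}$ is a family of positive densities indexed by an open Euclidean set. The function $l_\theta=\log f_\theta$ is twice continuously differentiable in $\theta$, and near $\theta_0$ its second derivatives are bounded by a $\mu$-integrable function. At $\theta_0$ we have $\EE(\dot l\mid X)=0$ and $\EE\dot l\dot l^\top=-\EE\ddot l=\mathcal I$. The estimator $\hat\theta$ is a function of the observed pairs, and
\[
\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_m\psi_0(X_m,Y_m)+o_P(1),\qquad \EE\psi_0=0,\quad\EE|\psi_0|^2<\infty.
\]
Given the observed pairs, the $Y_m^*$ are drawn independently from $f_{\hat\theta}(\cdot|X_m)$.

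\subsection{Two-sample Distribution Comparison}

A \emph{window} $\xi=(w,v,r,s)$ consists of the closed Euclidean balls $A\subset\RR^p$ and $B\subset\RR^q$ with centres $w,v$ and radii $r,s$. Its cells are
\[
\Omega_1=A\times B,\quad\Omega_2=A^c\times B,\quad\Omega_3=A\times B^c,\quad\Omega_4=A^c\times B^c.
\]
Let $P_h$ and $Q_h$ count the observed and the simulated points in $\Omega_h$, and put $D_h=P_h-Q_h$ and $R_h=P_h+Q_h$. Locations $L_i=(w_i,v_i)$, $1\le i\le k$, define the windows $\xi_{ij}=(w_i,v_i,|w_i-w_j|,|v_i-v_j|)$. With $0/0=0$, the statistic of \citet{jiang2020} is
\[
\MAC=\max_{1\le i<j\le k}S(\xi_{ij}),\qquad S(\xi)=\sum_{h=1}^4\frac{D_h^2}{R_h}.
\]
The population versions $S^\pop$ and $\MAC^\pop$ replace $P_h,Q_h$ by $\bar P_h,\bar Q_h$, which are $n$ times the masses of $\Omega_h$ under the laws of $(X,Y)$ and $(X,Y^*)$. We study the first rule for choosing locations proposed in that paper.

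\head{Assumption C.} $L_1,\dots,L_k$ are drawn successively at random, without replacement, from the $2n$ points.

\medskip
We begin with an elementary finite-sample bound.

\begin{theorem}\label{t1}
Let the records be i.i.d.\ with any law, and let the locations be fixed or satisfy Assumption C. For all $u>0$,
\[
\PP\left(\left|\sqrt{\MAC}-\sqrt{\MAC^\pop}\right|>8+\sqrt{32u}\right)\le8k^2e^{-u}.
\]
\end{theorem}

\head{Remark 1.} \emph{Hence $|\MAC-\MAC^\pop|=O_P(\log k+\sqrt{\MAC^\pop\log k})$. Theorem 3 of \citet{jiang2020} gives the order $\eta^{-2}\sqrt{n\log k}$, where $\eta$ is a lower bound on the cell probabilities. In particular, $\MAC/\MAC^\pop\to1$ as soon as $\MAC^\pop/\log k\to\infty$.}

\medskip
Our main result is the null limit.

\begin{theorem}\label{t2}
Let the records be i.i.d., and assume $H_0$ and Assumptions A and C. Let $k\to\infty$ with $k\le2n$, and let $x\in\RR$.

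(1) If $d\ge3$, then
\[
\PP(\MAC\le2\log k+6\log\log k+2\log\log\log k+x)\to\exp\left\{-\tfrac38(d-2)e^{-x/2}\right\}.
\]

(2) If $d=2$ and $k/(2n)\to\tau\in[0,1]$, then
\[
\PP(\MAC\le2\log k+6\log\log k+x)\to\exp\left\{-\lambda(\tau)e^{-x/2}\right\},
\]
where $\lambda(\tau)\in(0,\infty)$ is given by \eqref{lambda} and depends only on $\tau$.

(3) In both cases the centred statistic is asymptotically independent of $n^{-1/2}\sum_m\psi(X_m,Y_m,Y_m^*)$, for every square integrable vector function $\psi$ with mean zero.
\end{theorem}

\head{Remark 2.} \emph{No cell is removed for being small, and every point may be a location. Since $\MAC^\pop=0$ under $H_0$, the theorem also shows that the order $\sqrt{\log k}$ in Theorem~\ref{t1} cannot be reduced.}

\head{Remark 3.} \emph{Shared covariates force $D_3=-D_1$ and $D_4=-D_2$. A local statistic therefore has two degrees of freedom. The $\chi^2_3$ limit in Lemma A.1 of \citet{jiang2020} is for independent samples and does not apply to this design.}

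\begin{theorem}\label{t3}
Under Assumptions A, B and C, parts (1) and (2) of Theorem~\ref{t2} hold for responses simulated from the fitted model.
\end{theorem}

\subsection{The Algorithm}

Because the limit involves neither $f$ nor the estimator, a single reference distribution calibrates the test for all these models. Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item Fit the model and simulate one response at each covariate.
\item Draw $k$ locations from the pooled points and compute $\MAC$.
\item Reject if $\MAC>c_\alpha$, where $c_\alpha$ is the $(1-\alpha)$-quantile of $\MAC$ for the same $n,k,p,q$ and independent standard normal vectors $X,Y,Y^*$. If $d\ge3$, one may instead take
\begin{equation}\label{crit}
c_\alpha=2\log\frac{3(d-2)\,k(\log k)^3\log\log k}{-8\log(1-\alpha)}.
\end{equation}
\end{enumerate}

\begin{corollary}\label{c4}
Under the conditions of Theorem~\ref{t2} or Theorem~\ref{t3}, the rejection probability tends to $\alpha$, even if $k/n$ does not converge. For i.i.d.\ records whose law may change with $n$, it tends to $1$ whenever $k\to\infty$ and $\PP(\MAC^\pop\ge90\log k)\to1$.
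\end{corollary}

\begin{proof}
The limits are continuous and strictly increasing, so the first claim follows along subsequences on which $k/n$ converges. Also $c_\alpha\sim2\log k$. For the second claim take $u=2\log k+\log\log k$ in Theorem~\ref{t1}, and note that $\sqrt{90}>8+\sqrt2$.
\end{proof}

\section{Examples and Numerical Values}

\head{Example 1: Polynomial regression.} Let $X$ be nondegenerate normal and $Y|X\sim N(g(X),\sigma^2)$, where $g$ is a polynomial of degree at most $D\ge1$. Then $\log f$ is a polynomial. For large $\bz=(\bx,\by)$, either $|\bx|\ge c|\bz|^{1/D}$ or $|\by-g(\bx)|\ge|\bz|/4$, so Assumption A holds. Assumption B holds for the maximum likelihood estimator of $\sigma$ and the coefficients of $g$. This covers the null models in Examples 1--4 of \citet{jiang2020}.

\head{Example 2: Critical values.} The table evaluates \eqref{crit} at $\alpha=0.05$, next to the Bonferroni value $2\log\{\binom k2/\alpha\}$ based on $\chi^2_2$ tails. The entries come from the formulas, not from simulation.
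\begin{center}
\begin{tabular}{lccc}
\toprule
$k$&$10^2$&$10^4$&$10^6$\\
\midrule
Formula \eqref{crit}, $d=3$&23.2&37.3&49.3\\
Formula \eqref{crit}, $d=6$&26.0&40.1&52.1\\
Bonferroni&23.0&41.4&59.9\\
\bottomrule
\end{tabular}
\end{center}
The first column suggests that the limit is approached slowly. For moderate $k$ we would use the simulated reference quantile.

\section{Discussion}

Theorem~\ref{t2} replaces the null bound for MAC by its limit distribution, in every fixed dimension and for every diverging number of sampled locations. Theorem~\ref{t3} shows that parameter estimation does not affect this limit.

Assumption A excludes discrete responses and bounded supports, for which we prove only Theorem~\ref{t1}. We treat one simulated sample, whereas Algorithm 1 of \citet{jiang2020} averages MAC over several. The law of that average, the residual bootstrap, and rates of convergence are not addressed here.

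\begin{thebibliography}{99}
\small
\bibitem[Andrews(1997)]{andrews1997} D. W. K. Andrews. A conditional Kolmogorov test. \emph{Econometrica}, 65:1097--1128, 1997.
\bibitem[Bovier and Kurkova(2004)]{bovier2004} A. Bovier and I. Kurkova. Derrida's generalised random energy models 1: models with finitely many hierarchies. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 40:439--480, 2004.
\bibitem[Diaconis and Freedman(1980)]{df1980} P. Diaconis and D. Freedman. Finite exchangeable sequences. \emph{Ann. Probab.}, 8:745--764, 1980.
\bibitem[Heller et~al.(2013)]{heller2013} R. Heller, Y. Heller, and M. Gorfine. A consistent multivariate test of association based on ranks of distances. \emph{Biometrika}, 100:503--510, 2013.
\bibitem[Hoeffding(1956)]{h1956} W. Hoeffding. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 27:713--721, 1956.
\bibitem[Hoeffding(1963)]{h1963} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
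\bibitem[Jiang(2020)]{jiang2020} H. Jiang. A goodness-of-fit test for statistical models. arXiv:2006.08864, 2020.
\bibitem[Jiang et~al.(2022)]{jiang2022} H. Jiang, X. Zhao, R. C. W. Ma, and X. Fan. Consistent screening procedures in high-dimensional binary classification. \emph{Statist. Sinica}, 32:109--130, 2022.
\bibitem[Kabluchko(2011)]{kabluchko2011} Z. Kabluchko. Extremes of the standardized Gaussian noise. \emph{Stochastic Process. Appl.}, 121:515--533, 2011.
\bibitem[Kistler(2014)]{kistler2014} N. Kistler. Derrida's random energy models. From spin glasses to the extremes of correlated random fields. arXiv:1412.0958, 2014.
\bibitem[Lan et~al.(2026)]{lan2026} W. Lan, L. Feng, R. Li, and C.-L. Tsai. Maximum-of-differences test for comparing multivariate $K$-sample distributions. arXiv:2604.09376, 2026.
\bibitem[Okamoto(1959)]{okamoto1959} M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. \emph{Ann. Inst. Statist. Math.}, 10:29--35, 1959.
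\bibitem[Pickands(1969)]{pickands1969} J. Pickands. Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.}, 145:51--73, 1969.
\bibitem[Rohde(2011)]{rohde2011} A. Rohde. Optimal calibration for multiple testing against local inhomogeneity in higher dimension. \emph{Probab. Theory Related Fields}, 149:515--559, 2011.
\bibitem[Sharpnack and Arias-Castro(2016)]{sharpnack2016} J. Sharpnack and E. Arias-Castro. Exact asymptotics for the scan statistic and fast alternatives. \emph{Electron. J. Stat.}, 10:2641--2684, 2016.
\bibitem[Siegmund(1985)]{siegmund1985} D. Siegmund. \emph{Sequential Analysis}. Springer, 1985.
\bibitem[Siegmund and Venkatraman(1995)]{sv1995} D. Siegmund and E. S. Venkatraman. Using the generalized likelihood ratio statistic for sequential detection of a change-point. \emph{Ann. Statist.}, 23:255--271, 1995.
\bibitem[van der Vaart and Wellner(1996)]{vw1996} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
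\bibitem[Walther(2010)]{walther2010} G. Walther. Optimal and fast detection of spatial clusters with scan statistics. \emph{Ann. Statist.}, 38:1010--1033, 2010.
\end{thebibliography}

\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{subsection}{0}
\setcounter{equation}{0}

Write $\ell=\log k$. Put $k_*=k\ell^3$ if $d=2$, and $k_*=k\ell^3\log\ell$ if $d\ge3$. The threshold in Theorem~\ref{t2} is $t=2\log k_*+x$, so $e^{-t/2}=e^{-x/2}/k_*$. With $|A|$ denoting volume, define for each window
\[
\nu=kf(w,v)|A||B|,\qquad\beta=-\ell^{-1}\log|B|.
\]

\subsection{Discussion of the Constants}

This paragraph is a heuristic guide and is not used in the proofs. High values of $S$ decorrelate when a window changes by a relative amount $1/\ell$. At this resolution, the sampled radii are dense if $\nu\gg\ell^2$, and the sampled centres are isolated if $\nu\ll\ell^d$. The range in between gives the factor $(d-2)\log\ell$. There $S\approx Z_1^2+Z_2^2$, where $Z_2$ depends essentially on $B$ alone. Only about $k^\beta$ values of $Z_2$ are available, so $Z_2^2\lesssim\beta t$. An exceedance in direction $(\cos\phi,\sin\phi)$ thus requires $\beta\ge\sin^2\phi$, which leaves a range of length $\cos^2\phi$. Only $Z_1$ responds to changes of $A$, which gives a second factor $\cos^2\phi$. The mean of $\cos^4\phi$ is $3/8$.

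We now define the constant for $d=2$. Let $\Pi_0$ and $\Pi_\sigma$, $\sigma\in\{-,+\}^2$, be five independent Poisson processes of intensity $a$ on $\RR^2$, with i.i.d.\ uniform marks in $[0,1]$. Add the origin to $\Pi_0$ and to $\Pi_{++}$, marked respectively by the smaller and the larger of two further uniform variables. Let $W_{1,\pm},W_{2,\pm}$ be four independent copies of $u\mapsto\sqrt2\,\mathbb B(u)-|u|$, where $\mathbb B$ is a two-sided Brownian motion. To each pair $u\in\Pi_0$, $u'\in\Pi_\sigma$ in which $u$ has the smaller mark, give the score
\[
W_{1,\sigma_1}(\kappa u_1')+W_{1,-\sigma_1}(\kappa(2u_1-u_1'))+W_{2,\sigma_2}(u_2')+W_{2,-\sigma_2}(2u_2-u_2').
\]
Let $\vartheta(a,\kappa)$ be the probability that all pairs, other than the pair of added points, have negative scores. Then
\begin{equation}\label{lambda}
\lambda(\tau)=\frac1\pi\int_0^{\pi/2}\cos^2\phi\int_0^\infty\exp\left(-\frac{\tau\cos^4\phi}{3a}\right)\vartheta(a,\cos^2\phi)\,da\,d\phi.
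\end{equation}
A score is nonnegative with probability at most $\exp\{-\kappa(|u'|_1+|2u-u'|_1)/4\}$. Hence $1-\vartheta(a,\kappa)\le C(a+a^2)$ for $1/2\le\kappa\le1$, and so $\lambda(\tau)>0$. Finiteness is proved in Step 7 below.

\subsection{Proofs}

The letters $c,C$ denote positive constants that do not depend on $n$ or $k$. Except in the proof of Theorem~\ref{t1}, $k$ is large. A \emph{sign} takes the values $\pm1$. We use the following known facts.
\begin{itemize}
\item[(F1)] If $N$ is binomial, then $\PP(|\sqrt N-\sqrt{\EE N}|>\sqrt u)\le2e^{-u}$ \citep{okamoto1959}.
\item[(F2)] The mean of a convex function of a sum of independent Bernoulli variables does not decrease if their parameters are replaced by their average \citep{h1956}.
\item[(F3)] A sum $N$ of $j$ signs, independent or drawn without replacement, has variance proxy $j$, that is, $\EE e^{a(N-\EE N)}\le e^{a^2j/2}$ for all $a$ \citep{h1963}.
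\item[(F4)] The laws of $j$ draws with and without replacement from an urn of $N$ signs differ by at most $4j/N$ in total variation \citep{df1980}.
\item[(F5)] Give $N$ points independent fair signs, and let $V$ be the largest absolute sum over the sets of a fixed VC class. Then $\PP(V>u)\le Ce^{-cu^2/N}$ \citep[Sections 2.2 and 2.6]{vw1996}. The cells of all windows form a VC class.
\item[(F6)] Let $\omega(a)$ be the square of the probability that a random walk with $N(-a,2a)$ steps is negative at all positive times. Then $\omega(a)=\exp\{-2\sum_{j\ge1}j^{-1}\Phi(-\sqrt{ja/2})\}$, and $\omega(a)/a\to1$ as $a\to0$ \citep[Chapters VIII and X]{siegmund1985}.
\end{itemize}

\head{Proof of Theorem~\ref{t1}.}
The function $(a,b)\mapsto(a^2-b^2)/\sqrt{a^2+b^2}$ equals $\rho\cos2\phi$ in polar coordinates, so it is $2$-Lipschitz. Therefore
\[
\left|\sqrt S-\sqrt{S^\pop}\right|^2\le4\sum_{h=1}^4\left\{\left(P_h^{1/2}-\bar P_h^{1/2}\right)^2+\left(Q_h^{1/2}-\bar Q_h^{1/2}\right)^2\right\}.
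\]
Fix $i<j$ and condition on the at most two records that supply $L_i,L_j$. The counts from the other records are binomial. The omitted records add between $0$ and $2$ to each of $P_h,Q_h,\bar P_h,\bar Q_h$. By (F1), with probability at least $1-16e^{-u}$, all eight differences are at most $\sqrt u+\sqrt2$ in absolute value. A union bound over the pairs completes the proof. \qed

\medskip
Until the proof of Theorem~\ref{t3} we work under the conditions of Theorem~\ref{t2}. We may then generate the data as follows. Draw the records with their two responses in a provisional order, select the locations, and let independent fair coins decide which response of each record is the observed one. We condition throughout on the selected positions. Give each point the sign $+1$ if it is observed and $-1$ otherwise. Let $\PP'$ and $\EE'$ denote probability and expectation given everything except the coins.

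\begin{lemma}\label{l1}
Under $H_0$, for any law and any fixed measurable $A,B$, we have $\PP(S>u)\le Ce^{-u/2}$ for all real $u$, with an absolute constant. The same bound holds for the sum of the squares of two independent standardized sums of independent fair signs.
\end{lemma}

\begin{proof}
Suppose that $Z$ lies on a symmetric lattice of span $2g\le4$, that $g|Z|\le2$, and that $\PP(Z=z)\le Cge^{-z^2/2}$. Comparing each atom with the normal mass of $[|z|,|z|+2g]$ bounds the tail of $|Z|$ by a constant times the normal tail. For two independent such variables, the sum of squares therefore has tail at most $C\PP(\chi_2^2>u)$. Stirling's formula gives
\[
2^{-N}\binom N{(N+j)/2}\le CN^{-1/2}e^{-j^2/(2N)},
\]
so standardized sign sums qualify with $g=N^{-1/2}$.

For $S$, condition on the covariates. Then $P_1,Q_1,P_2,Q_2$ are independent, $\EE P_h=\EE Q_h$, and $S$ is a convex function of these four counts. Suppose first that they are binomial. Let $N$ covariates lie in $A$, and condition on $R_1=R\in(0,2N)$; otherwise cells 1 and 3 contribute nothing. Their contribution is $(gD_1)^2$ with $g^2=1/R+1/(2N-R)$, and
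\[
\PP(D_1=j\mid R)=\binom R{(R+j)/2}\binom{2N-R}{(2N-R-j)/2}\Big/\binom{2N}N\le Cge^{-g^2j^2/2}.
\]
Also $g^2|D_1|\le2$, so $gD_1$ qualifies. The same applies to cells 2 and 4, which proves the binomial case. In general $\PP(S>u)\le\EE(S-u+1)_+$. Apply (F2) to each count in turn and integrate the binomial tail bound.
\end{proof}

Consider a family of windows with $A_-\subset A\subset A_+$ and $B_-\subset B\subset B_+$. Each cell lies between an inner and an outer product set, $\Omega_h^-\subset\Omega_h\subset\Omega_h^+$. For example, $\Omega_2^\pm=A_\mp^c\times B_\pm$. We call the family a \emph{block of width $\gamma$} if $\mu(\Omega_h^+\setminus\Omega_h^-)\le\gamma\mu(\Omega_h^-)$ for all $h$. A single window is a block of width $0$.

\begin{lemma}\label{l2}
The following bounds hold for a fixed block, also conditionally on the values of one or two specified records.

(a) If the width is $K/\ell$ and $0\le u\le3\ell$, then $\PP(\sup S>u)\le C_Ke^{-u/2}$.

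(b) Fix $\eta\in(0,1)$ and $0<\delta\le c\eta$. If the width is $\delta/\ell$, $\min_hn\mu(\Omega_h^-)/\ell^2\to\infty$ and $\ell\le u\le3\ell$, then for large $k$
\[
\PP(\sup S>u+\eta,\ \inf S\le u)\le Ce^{-u/2}e^{-c\eta^2/\delta}.
\]
\end{lemma}

\begin{proof}
Call a record \emph{marginal} if it is conditioned on, if its covariate is in $A_+\setminus A_-$, or if one of its responses is in $B_+\setminus B_-$. The statistic $S^0$ of the other records is constant on the block. Given the marginal records, the others are i.i.d.\ and still satisfy $H_0$. Thus Lemma~\ref{l1} applies conditionally to $S^0$.

Put $n_h=n\mu(\Omega_h^-)$, and let $\gamma$ be the width. Let $F_h$ count the marginal records with a point in $\Omega_h^+$. Each of these, unless conditioned on, has a point in $\Omega_h^+\setminus\Omega_h^-$. So $F_h$ is at most $2$ plus a binomial variable of mean at most $2\gamma n_h$. Let $V_h$ be the supremum over the block of the absolute contribution of marginal records to $D_h$. Swapping the responses of a record changes neither marginality nor $F_h$. Applying (F5) to the first and second points separately gives
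\begin{equation}\label{vc}
\PP(V_h>a\mid F_h)\le Ce^{-ca^2/F_h},\qquad\EE(e^{aV_h}\mid F_h)\le Ce^{Ca^2F_h}.
\end{equation}

Call $h$ \emph{heavy} if $n_h\ge100\ell$, and \emph{light} otherwise. Outside an event of probability $O(k^{-10})$, each heavy $\Omega_h^-$ contains at least $n_h/2$ points. Put $V=\sum_{\rm heavy}V_h\sqrt{2/n_h}$ and $F=\sum_{\rm light}F_h$. Adding one point changes $D_h^2/R_h$ by at most $3$. Using this for light cells and the triangle inequality for heavy cells,
\[
\sup S\le(\sqrt{S^0}+V)^2+6F.
\]
Hence $\sup S>u$ implies $S^0>u-2\sqrt uV-6F$, which has probability at most $Ce^{-u/2}\EE e^{\sqrt uV+3F}$. For heavy $h$, \eqref{vc} gives
\[
\EE e^{4\sqrt{2u/n_h}V_h}\le C\EE e^{C\ell F_h/n_h}\le C\exp\{2\gamma n_h(e^{C\ell/n_h}-1)\}\le Ce^{C\gamma\ell}.
\]
For light $h$, $\EE e^{12F_h}\le Ce^{C\gamma\ell}$. H\"older's inequality proves (a).

In (b) all cells are heavy, and $F_h\le4\delta n_h/\ell$ outside an event of probability $O(k^{-10})$. Marginal points then make up a fraction at most $16\delta/\ell$ of each cell, so throughout the block
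\[
(1-16\delta/\ell)\sqrt{S^0}-V\le\sqrt S\le\sqrt{S^0}+V.
\]
If $\delta/\eta$ is small enough, the event in (b) thus forces both $\sqrt\ell V\ge c\eta$ and $S^0>u-2\sqrt uV$. On the event bounding the $F_h$, \eqref{vc} bounds the tail of $\sqrt\ell V$ at $a$ by $Ce^{-ca^2/\delta}$. Lemma~\ref{l1} and the Cauchy--Schwarz inequality give (b).
\end{proof}

\begin{lemma}\label{l3}
There are constants $b,C$, depending only on $f$, with the following property. Let $K\ge2$, $0<\gamma\le1/8$ and $|w_0|,|v_0|,r_0,s_0\le K$. Put $r'=\min(r_0,K^{-b})$ and $s'=\min(s_0,K^{-b})$. The windows with $|w-w_0|,|r-r_0|\le\gamma r'$ and $|v-v_0|,|s-s_0|\le\gamma s'$ form a block of width $C\gamma$.
\end{lemma}

\begin{proof}
Let $A_\pm$ have centre $w_0$ and radii $r_0\pm2\gamma r'$, and define $B_\pm$ likewise. It suffices to prove
\begin{equation}\label{shell}
\mu((A_+\setminus A_-)\times G)\le C\gamma\min\{\mu(A_-\times G),\mu(A_+^c\times G)\}
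\end{equation}
when $G$ is a ball inside $\{|\by|\le3K\}$ or the complement of one, together with the symmetric statement for $B_\pm$. This is trivial if $r_0=0$.

Put $K'=K^{c_0(c_0+2)}$, and choose $b$ so that $|\nabla\log f|\le K^b$ for $|\bx|,|\by|\le K'$. Let $H$ be either of the shells about $w_0$ with radii in $(r_0-r'/2,r_0-r'/4)$ or $(r_0+r'/4,r_0+r'/2)$. For $|\by|\le K'$, comparison along rays gives $\int_{A_+\setminus A_-}f\,d\bx\le C\gamma\int_Hf\,d\bx$. The region $|\by|>K'$ matters only when $G$ is a complement. It adds at most $C\gamma|H|\exp(-K^{c_0+2}/2)$ to the left side of \eqref{shell}. In that case $G\supset\{3K<|\by|\le4K\}$, so $\mu(H\times G)\ge c|H|\exp(-CK^{c_0+1})$. This proves \eqref{shell}.
\end{proof}

For $0<\epsilon<1/4$, let $\cM_\epsilon$ be the set of windows with $|(w,v)|\le1/\epsilon$, $\epsilon\le\beta\le1-\epsilon$, and
\[
\epsilon\ell^2\le\nu\le\ell^2/\epsilon\quad(d=2),\qquad\ell^{2+\epsilon}\le\nu\le\ell^{d-\epsilon}\quad(d\ge3).
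\]

\begin{lemma}\label{l4}
We have $\limsup_k\PP(\MAC>t)\le Ce^{-x/2}$ with $C$ independent of $x$, and
\[
\lim_{\epsilon\to0}\limsup_{k\to\infty}\PP\{S(\xi_{ij})>t\text{ for some }\xi_{ij}\notin\cM_\epsilon\}=0.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{l2}(a), an exceedance among a set of the $\xi_{ij}$ has probability at most $Ce^{-x/2}/k_*$ times any of three \emph{costs}:
\begin{itemize}
\item[(i)] the expected number of pairs in the set;
\item[(ii)] the expected number of blocks of width $C/\ell$, chosen as functions of $L_i$, that cover its windows centred at $L_i$, summed over $i$;
\item[(iii)] the number of fixed blocks of width $C/\ell$ that cover it.
\end{itemize}
Sets of cost $o(k\ell^3)$ may be discarded. Pairs of twins cost at most $k$. For any other pair, and $0<a<1/2$,
\begin{equation}\label{pairs}
\PP\{r^ps^q\le a,\ \max(|L_i|,|L_j|)\ge K\}\le Ca\log(1/a)\exp(-K^{1/c_0}/2).
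\end{equation}
Indeed, $f(w,v)\le c_0\exp\{-|(w,v)|^{1/c_0}/2-|w|^{1/c_0}/4-|v|^{1/c_0}/4\}$. Under the product density given by the last two terms, $r^p$ and $s^q$ are independent and have bounded densities.

Put $K_1=\ell^{2c_0}$ and $K_2=(\log\ell)^{2c_0}$. With probability tending to $1$, all $|L_i|\le K_1/2$. Split the windows into dyadic classes $r\in[r_0,2r_0)$, $s\in[s_0,2s_0)$. By Lemma~\ref{l3} with $K=K_1$, each class has cost (iii) at most $\ell^C/(r_0^ps_0^q)$. So for a large constant $b_1$, the $O(\ell^2)$ classes with $kr^ps^q\ge\ell^{b_1}$ cost $O(k)$. By \eqref{pairs}, windows with $kr^ps^q\le1$ cost $O(k\ell)$, and those with $kr^ps^q\le\ell^{b_1}$ and $\max(|L_i|,|L_j|)\ge K_2/2$ cost $o(k)$. Of the remaining classes, $O(\log^2\ell)$ have $\max(r_0,s_0)\ge1/\ell$. By Lemma~\ref{l3} with $K=K_2$, their total cost (ii) is at most $k\ell^2(\log\ell)^C$.

In what is left, $r,s\le2/\ell\le K_2^{-b}$. Split each class according to the unit lattice cube $\Delta\subset\RR^d$ that contains the centre. Let $f_\Delta$ be the supremum of $f$ within distance $1$ of $\Delta$, and put $z=kf_\Delta r_0^ps_0^q$. The three costs are at most $Ck^2f_\Delta^2r_0^ps_0^q$, $Ckf_\Delta\ell^2$ and $C\ell^{d+2}/(r_0^ps_0^q)$. Their minimum is
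\[
Ckf_\Delta\min(z,\ \ell^2,\ \ell^{d+2}/z).
\]
For fixed $s_0$ the values of $z$ form a geometric progression, so the sum over $r_0$ is at most $Cf_\Delta k_*/\ell$. There are $O(\ell)$ values of $s_0$, because $1/k\le s^q\le1$. Since $\sum_\Delta f_\Delta<\infty$, the first claim follows.

The cubes outside a large fixed ball cost an arbitrarily small multiple of $k_*$. On each of the finitely many other cubes, $z\asymp\nu$. The condition on $\beta$ fails for $O(\epsilon\ell)$ values of $s_0$. The terms in which the condition on $\nu$ fails contribute $O(\epsilon k_*/\ell)$ for each $s_0$. This proves the second claim.
\end{proof}

\head{Proof of Theorem~\ref{t2}.}
Fix $\epsilon$, and for $d\ge3$ also fix $\delta\in(0,1)$. In Steps 1--6 constants may depend on $\epsilon$, $\delta$ and $x$.

\head{Step 1: Reduction to sums of signs.}
Partition $\RR^q$ into cubes of volume $k^{-\epsilon/2}$. The $O(k^{\epsilon/2})$ cubes that meet $\{|\by|\le1/\epsilon\}$ are the \emph{tiles} $\Gamma_1,\Gamma_2,\dots$. Call $L_i$ \emph{interior} if $v_i$ is farther than $k^{-3\epsilon/(4q)}$ from the cube boundaries. A window of $\cM_\epsilon$ centred at an interior location has $B$ inside a single tile. Let $\Xi$ be the following finite set of such windows:
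\begin{itemize}
\item if $d=2$, those of the form $\xi_{ij}$ with $i<j$;
\item if $d\ge3$, those with $(\log|A|,\log|B|)\in(\delta/\ell)\mathbb Z^2$.
\end{itemize}

A point is \emph{kept} if its response lies in a tile that does not contain its twin's response. Within one tile, the kept points have independent signs under $\PP'$. For $\xi\in\Xi$ and $h=1,2$, let $I_h$ be the set of kept points in $\Omega_h$, let $N_h=|I_h|$, and let $Z_h$ be $N_h^{-1/2}$ times the sum of their signs. Put $Z=(Z_1,Z_2)$ and $\tS(\xi)=|Z|^2$. Quantities belonging to other windows $\xi',\xi''$ carry primes.

Write $\Jac(G,G')=|G\triangle G'|/|G\cup G'|$, using volume or cardinality. For two windows in one tile define
\[
\varrho=\ell\{\Jac(A,A')+\Jac(B,B')\},\qquad J_h=\Jac(I_h,I_h'),\qquad\rho_{gh}=\frac{|I_g\cap I_h'|}{\sqrt{N_gN_h'}}.
\]
Thus $\rho_{gh}$ is the correlation of $Z_g$ and $Z_h'$, and $\rho_{hh}^2\le1-J_h$. Call the two windows \emph{aligned} if $B\cap B'\ne\emptyset$ and $1/\ell\le|B|/|B'|\le\ell$. Call them \emph{overlapping} if in addition $A\cap A'\ne\emptyset$.

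Put $m_h=2n\mu(\Omega_h)$. Uniformly on $\cM_\epsilon$,
\[
m_1\sim2n\nu/k\ge c\ell^2,\quad m_2\asymp n|B|,\quad m_3\asymp n|A|,\quad m_4\asymp n,\quad|A|,|B|\le k^{-\epsilon}\ell^C.
\]
There are a constant $T_0$ and an event $\cE$ of probability $1-O(k^{-5})$, not depending on the coins, on which the following hold uniformly.
\begin{itemize}
\item[(E1)] $R_h\sim m_h$, and each tile contains responses of at most $nk^{-\epsilon/3}$ records.
\item[(E2)] For $h\le2$ and every tile $\Gamma$, at most $C+m_hk^{-\epsilon/6}$ points of $\Omega_h$ have a twin with response in $\Gamma$.
\item[(E3)] $\rho_{12},\rho_{21}\le k^{-\epsilon/3}$. For windows that are not aligned, $\rho_{11},\rho_{22}=o(1)$. If $\varrho\ge T_0$, then $J_1\ge c\varrho/\ell$ and $J_1,J_2\le C\varrho/\ell$.
\item[(E4)] $|\Xi|\le k\ell^C$, and each tile has at most $k^{1-\epsilon/2}\ell^C$ windows. Each window is aligned with at most $k^{1-\beta}\ell^C$ windows and overlaps at most $\ell^C$.
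\end{itemize}

To see this, condition on the at most four records that define $\xi,\xi'$. The number of points, or of locations, in a set determined by them is a sum of two binomial variables, up to a bounded error. By Bernstein's inequality it is within $C(\sqrt{a\ell}+\ell)$ of its mean $a$ with probability $1-O(k^{-10})$. This is enough for a union bound, and gives (E1).

For (E2), Assumption A bounds the conditional density of $Y$ on the tiles by $\ell^C$ when $|\bx|\le K_1$. The region $|\bx|>K_1$, which concerns only $h=2$, contributes at most $Cn|B|e^{-\ell^2/2}$ to the mean. So the mean is $a\le m_hk^{-\epsilon/3}$. Now use the binomial bound $\PP(N\ge j)\le(ea/j)^j$.

For (E3), both $I_1\cap I_2'$ and $I_1\cap I_1'$ lie in $A\times B'$, which contains at most $C(n|A||B'|+\ell)$ points. Dividing by $N_2'$ bounds $\rho_{12}^2$. If $|B'|<|B|/\ell$, dividing by $N_1$ gives $\rho_{11}^2=o(1)$, and $\rho_{22}^2\le N_2'/N_2=o(1)$. Next, $\Jac(\Omega_1,\Omega_1')$ lies between $\varrho/(2\ell)$ and $\varrho/\ell$. So $\Omega_1\triangle\Omega_1'$ has mean count of order $(m_1+m_1')\varrho/\ell\ge cT_0\ell$, and its count has the same order if $T_0$ is large. By (E2), the points not kept are negligible in comparison. The bound on $J_2$ follows likewise from $\Omega_2\triangle\Omega_2'\subset(\RR^p\times(B\triangle B'))\cup\Omega_1\cup\Omega_1'$.

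For (E4), each location is the centre of at most $\ell^C$ windows; when $d=2$ the mean number is $O(\ell^3)$. The centres of the windows in a tile, of those aligned with $\xi$, and of those overlapping $\xi$ lie in sets of mass at most $Ck^{-\epsilon/2}$, $k^{-\beta}\ell^C$ and $\ell^C/k$, respectively.

From now on all statements about $\PP'$ are made on $\cE$. Twin signs cancel, so by (F3) the signs of $j\le C+m_hk^{-\epsilon/6}$ given points have absolute sum at most $\min(j,C\sqrt{j\ell})=O(\sqrt{m_h}/\ell)$, with probability $1-O(k^{-10})$. With the same probability $|Z_h|\le C\sqrt\ell$. Also $N_h/R_h=1-O(\ell^{-2})$, and the ratios $R_1/R_2$, $R_1/R_3$, $R_2/R_4$ are at most $k^{-\epsilon/2}$. Since $S=D_1^2(R_1^{-1}+R_3^{-1})+D_2^2(R_2^{-1}+R_4^{-1})$, it follows that with $\PP'$-probability $1-O(k^{-5})$, uniformly on $\Xi$,
\begin{equation}\label{approx}
S(\xi)=\tS(\xi)+o(1),\qquad Z_2^2=S(0,v,0,s)+o(1),\qquad\tS^{(j)}(\xi)=\tS(\xi)+o(1).
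\end{equation}
Here $\tS^{(j)}$ is obtained by setting to zero the signs of the points whose twin has its response in $\Gamma_j$.

\head{Step 2: The neighbours of a window.}
If $d\ge3$, an interior location with $|L_i|\le1/\epsilon$ carries asymptotically
\begin{equation}\label{int3}
\delta^{-2}(d-2-2\epsilon)\,\ell^3\log\ell\ d\beta
\end{equation}
windows in the range $d\beta$. If $d=2$, put $a=\nu/\ell^2$. Then $4\,dr\,ds=\ell^3\,da\,d\beta/(kf(w,v))$, so the mean measure of $\Xi$ is asymptotically
\begin{equation}\label{int2}
\tfrac12k\ell^3f(w,v)\,dw\,dv\,da\,d\beta.
\end{equation}
In both cases $\EE|\Xi|\le Ck_*$. A property holds for \emph{most} windows if the expected number of windows without it is $o(k_*)$.

If $\varrho\le u\le\ell/2$, then $|w-w'|+|r-r'|\le Cru/\ell$, and likewise for $v,s$. So the centre of $\xi'$ lies in a set in which the mean number of locations from other records is at most $C\nu(u/\ell)^d$. For $d=2$ the same holds for the second location defining $\xi'$, which is near a corner of $A\times B$. Binomial moment bounds give
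\begin{equation}\label{nbr}
\EE\sum_{\xi\in\Xi}\big(\#\{\xi'\in\Xi:\varrho(\xi,\xi')\le u\}\big)^2\le Ck_*u^C,\qquad1\le u\le\ell/2.
\end{equation}

Fix $T\ge T_0$, not a multiple of $\delta$ if $d\ge3$. The \emph{neighbours} of $\xi$ are the other windows of $\Xi$ with $\varrho\le T$. For most windows, the boundary of $\cM_\epsilon$ and the requirement of an interior centre remove no potential neighbour. The twin of a defining location lies in the same tile with probability $o(1)$.

If $d\ge3$, then $\nu/\ell^d\to0$. So for most windows the neighbours are exactly the concentric windows at lattice displacements $(i,j)\ne(0,0)$ with $\delta(|i|+|j|)\le T$.

If $d=2$, condition on $L_i,L_j$ and reflect the axes so that $L_j$ is the $(+,+)$ corner of $A\times B$. Measure displacements from the centre and from the four corners in units $(|A|/\ell,|B|/\ell)$, and mark each location by its index divided by $k$. The other records contribute independently, and each puts two locations into bounded parts of these five planes with probability $o(1/k)$. By the Poisson limit theorem the locations converge to the marked processes $\Pi_0,\Pi_\sigma$ of intensity $a$. Averaging over $i<j$ gives the marks of the two added points. A pair $(u,u')$ moves the four sides of the rectangle by $u_1'$, $2u_1-u_1'$, $u_2'$ and $2u_2-u_2'$. In the limit it is a neighbour when $|u'|_1+|2u-u'|_1\le T$.

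Call $\xi$ \emph{$K$-regular} if it has at most $K$ neighbours, all with $\varrho\ge1/K$. By these descriptions, the expected number of windows that are not $K$-regular, divided by $k_*$, tends to $0$ as $k\to\infty$ and then $K\to\infty$.

For $\xi',\xi''$ among $\xi$ and its neighbours, put $\Delta_A=\ell|A'\triangle A''|/|A|$ and $\Delta_B=\ell|B'\triangle B''|/|B|$. For most windows, and all such $\xi',\xi''$,
\begin{equation}\label{sym}
\ell|I_1'\triangle I_1''|/N_1=\Delta_A+\Delta_B+o(1),\qquad\ell|I_2'\triangle I_2''|/N_2=\Delta_B+o(1).
\end{equation}
Indeed, condition on the records that define the three windows, and multiply the count of $\Omega_h'\triangle\Omega_h''$ by $\ell/m_h$. The result has the stated mean, by continuity of $f$ and of the density of $Y$, and variance $O(\ell/m_h)=o(1)$. Now use Chebyshev's inequality, (E1), (E2) and \eqref{nbr}.

\head{Step 3: Double exceedances.}
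Fix $0<\eta<\epsilon/2$ and define
\[
E_\xi=\{\tS(\xi)>t,\ Z_2^2\le(\beta-\eta)t\}.
\]
Let $\Theta$ be the sum of $\PP'(E_\xi\cap E_{\xi'})$ over pairs in a common tile with $\varrho>T$. We claim that
\begin{equation}\label{double}
\EE(\Theta;\cE)\le Ce^{-cT}+o(1),
\end{equation}
with $c,C$ independent of $T$ and $\eta$.

Consider a vector of at most four linear forms in independent fair signs, with covariance matrix $I+o(1)$. Each unit projection has variance proxy $1+o(1)$. By a net argument, its squared norm exceeds $ut$ with probability at most $k^{-u+o(1)}$, uniformly for $0\le u\le2$.

For a pair that is not aligned, (E3) lets us apply this to $(Z,Z')$ with $u=2$. By (E4), such pairs contribute at most $k^{-\epsilon/2+o(1)}$. For a pair that is aligned but not overlapping, $\rho_{11}=0$ and $\beta'=\beta+o(1)$. On $E_\xi\cap E_{\xi'}$ we have $Z_1^2+Z_2^2+Z_1'^2>(2-\beta'+\eta)t$, which has probability at most $k^{-2+\beta-\eta+o(1)}$. By (E4), these pairs contribute at most $k^{-\eta+o(1)}$.

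For an overlapping pair, condition on a value $Z=z$ in $E_\xi$ with $|z|\le C\sqrt\ell$. Then $z_1^2\ge\epsilon t$. The signs on $I_1$, on $I_2$ and elsewhere in the tile form three independent groups, the first two being uniformly arranged. The conditional mean of $Z_h'$ is $\bar z_h=\rho_{1h}z_1+\rho_{2h}z_2$. By (E3), for some $c_1>0$,
\[
|\bar z|^2\le|z|^2-J_1z_1^2+o(1)\le|z|^2-2c_1\varrho.
\]
By (F3), $Z_h'$ has conditional variance proxy $1$. It also has proxy $|I_h\triangle I_h'|/N_h'$, because the sum over $I_h\cap I_h'$ is a constant minus the sum over $I_h\setminus I_h'$. The smaller of these is at most $2J_h\le C\varrho/\ell$. If $|z|^2\le t+c_1\varrho$, then $\tS(\xi')>t$ requires $|Z'-\bar z|\ge c\varrho/\sqrt\ell$, which has conditional probability at most $4e^{-c\varrho}$. Lemma~\ref{l1} handles the event $|Z|^2>t+c_1\varrho$. Thus
\[
\PP'(E_\xi\cap E_{\xi'})\le Ce^{-t/2}e^{-c\varrho}.
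\]
Sum this using \eqref{nbr} for $\varrho\le\ell/2$ and (E4) for $\varrho>\ell/2$. This proves \eqref{double}.

\head{Step 4: Local maxima.}
Let $H_\xi$ be the event that $E_\xi$ occurs and $\tS(\xi)\ge\tS(\xi')$ for all neighbours $\xi'$. Define $H_\xi^\circ$ in the same way with strict inequalities.

Since $N_h\ge c\ell^2$, Stirling's formula gives, uniformly over attainable $|z_h|\le2\sqrt\ell$,
\[
\PP'(Z_h=z_h)\sim\frac2{\sqrt{2\pi N_h}}\exp\left(-\frac{z_h^2}2-\frac{z_h^4}{12N_h}\right).
\]
The lattice mesh is $o(\ell^{-1/2})$, and $N_2/\ell^2\to\infty$. Write $(|Z_1|,|Z_2|)=\sqrt{t+u}\,(\cos\phi,\sin\phi)$ and $\kappa=\cos^2\phi$. By Riemann approximation, the law of $(u,\phi)$ on $u>0$, multiplied by $e^{t/2}$, is weakly approximated, uniformly in $\xi$, by
\begin{equation}\label{polar}
\tfrac12e^{-u/2}du\cdot\frac2\pi\exp\left(-\frac{k\ell^2\kappa^2}{6n\nu}\right)d\phi,\qquad0<\phi<\pi/2.
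\end{equation}
Large $u$ are controlled by Lemma~\ref{l1}. In particular,
\begin{equation}\label{band}
\PP'\{\tS(\xi)>t,\ |Z_2^2/t-\beta|\le\eta\}\le C\eta e^{-t/2}.
\end{equation}

Let $\xi$ be $K$-regular and satisfy \eqref{sym}. Condition on a value $Z=z$ in $E_\xi$ with $u$ bounded. Writing $\Sigma(I)$ for the sum of the signs on $I$, we have for each neighbour
\[
Z_h'-z_h=z_h\left(\sqrt{N_h/N_h'}-1\right)+\frac{\Sigma(I_h'\setminus I_h)-\Sigma(I_h\setminus I_h')}{\sqrt{N_h'}}.
\]
These sums, over all neighbours, involve a fraction $O(1/\ell)$ of each of $I_1$ and $I_2$. By (F4), at a cost $o(1)$ in total variation, we may treat the signs involved as independent, with mean $z_h/\sqrt{N_h}=o(1)$ on $I_h$ and mean $0$ elsewhere. Then $z_h(Z_h'-z_h)$ has mean
\[
(\rho_{hh}-1)z_h^2+o(1)=-z_h^2|I_h\triangle I_h'|/(2N_h)+o(1),
\]
and $z_h(Z_h'-Z_h'')$ has variance $z_h^2|I_h'\triangle I_h''|/N_h+o(1)$. Covariances between terms with $h=1$ and terms with $h=2$ are $O(\ell\sqrt{N_1/N_2})=o(1)$. Each sign has a coefficient $O(\sqrt{\ell/N_1})=o(1)$, and $|Z'-z|^2\to0$ in probability. By \eqref{sym} and Lindeberg's theorem, the vector of differences $\{\tS(\xi')-\tS(\xi)\}/2$ is approximated in law by a Gaussian vector $W$ with
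\begin{equation}\label{W}
W_\xi=0,\qquad\Var(W_{\xi'}-W_{\xi''})=2(\kappa\Delta_A+\Delta_B),\qquad\EE W_{\xi'}=-\tfrac12\Var(W_{\xi'}).
\end{equation}
The approximation is uniform, as one sees by passing to subsequences on which the covariances converge. Since $\kappa\ge\epsilon$ and $\xi$ is $K$-regular, the variances of the $W_{\xi'}$ at the neighbours are bounded below. So the approximation applies to open and closed orthants.

Define the following function of the locations, with values in $[0,1]$:
\[
g_T(\xi)=\frac2\pi\int_0^{\pi/2}1\{\sin^2\phi\le\beta\}\exp\left(-\frac{k\ell^2\kappa^2}{6n\nu}\right)\PP_W(W_{\xi'}<0\text{ for all neighbours})\,d\phi.
\]
By \eqref{polar}, both $\PP'(H_\xi)$ and $\PP'(H_\xi^\circ)$ equal $e^{-t/2}\{g_T(\xi)+O(\eta)+o(1)\}$ for the windows just considered. Any other window contributes at most $Ce^{-t/2}$. Letting $K\to\infty$ and using Step 2,
\begin{equation}\label{first}
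\sum_\xi\PP'(H_\xi)=e^{-t/2}\sum_\xi\{g_T(\xi)+O(\eta)\}+o_P(1),
\end{equation}
and the same holds for $H_\xi^\circ$.

\head{Step 5: The expected number of exceeding tiles.}
Let $M_j$ be the maximum of $\tS$ over the windows in $\Gamma_j$, with an empty maximum equal to $0$. Put $M=\max_jM_j$, $\pi_j=\PP'(M_j>t)$ and $\Lambda(x)=\sum_j\pi_j$. Two neighbours cannot both satisfy $H^\circ$. Bonferroni's inequality therefore gives
\[
\Lambda(x)\ge\sum_\xi\PP'(H_\xi^\circ)-\Theta.
\]
Conversely, if $M_j>t$, a maximizing window satisfies $H_\xi$ or has $Z_2^2>(\beta-\eta)t$. By \eqref{band},
\[
\Lambda(x)\le\sum_\xi\PP'(H_\xi)+C\eta|\Xi|e^{-t/2}+\sum_j\PP'\{Z_2^2>(\beta+\eta)t\text{ for some }\xi\text{ in }\Gamma_j\}.
\]
The last sum is $o_P(1)$. To see this, replace $Z_2^2$ by $S(0,v,0,s)$ using \eqref{approx}. By Lemma~\ref{l3}, each of the $O(\ell)$ dyadic classes of these windows is covered by $\ell^Ck^\beta$ fixed blocks. The balls $B$ of one block share a point, so the block concerns at most one tile. By Lemma~\ref{l2}(a), the expected number of blocks with an exceedance is at most $\ell^Ck^{-\eta}$.

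It remains to find the limit of $G_k=k_*^{-1}\sum_\xi g_T(\xi)$. Put $\mu_\epsilon=\mu\{|\bz|\le1/\epsilon\}$, and let $e_\epsilon(\phi)$ be the length of $[\epsilon,1-\epsilon]\cap[\sin^2\phi,1]$.

Let $d\ge3$. The exponential factor in $g_T$ tends to $1$. For most windows, \eqref{W} converges to the sum of two independent two-sided random walks, indexed by the two lattice coordinates, with steps $N(-\kappa\delta,2\kappa\delta)$ and $N(-\delta,2\delta)$. This sum is negative at every nonzero lattice point exactly when each walk is negative at every nonzero time. By \eqref{int3} and the law of large numbers, $G_k$ converges in probability to a constant. As $T\to\infty$, this constant tends to
\[
\lambda_*=\mu_\epsilon(d-2-2\epsilon)\,\frac2\pi\int_0^{\pi/2}e_\epsilon(\phi)\,\frac{\omega(\kappa\delta)\,\omega(\delta)}{\delta^2}\,d\phi.
\]

Let $d=2$. In the Poisson limit of Step 2, \eqref{W} is the law of the scores of Section A.1. By \eqref{int2} and bounded convergence, $\EE G_k$ converges to a constant. As $T\to\infty$, this constant tends to
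\[
\lambda_*=\frac{\mu_\epsilon}\pi\int_0^{\pi/2}e_\epsilon(\phi)\int_\epsilon^{1/\epsilon}e^{-\tau\kappa^2/(3a)}\vartheta(a,\kappa)\,da\,d\phi.
\]
Moreover, $G_k$ is a function of at most $k$ independent records. Removing a location $(w_0,v_0)$ affects the term of $\xi$ only if that location lies in the rectangle $A\times B$ enlarged by a factor $2$. Both locations defining $\xi$ then lie in a bounded part of $\{(w,v):|w-w_0||v-v_0|\le C\ell^2/k\}$, which has mass $O(\ell^3/k)$. The number of affected terms therefore has second moment at most $\ell^C$. The Efron--Stein inequality gives $\Var(G_k)\le k\ell^C/k_*^2\to0$.

Combine the two bounds on $\Lambda(x)$ with \eqref{double} and \eqref{first}. Let $k\to\infty$, then $T\to\infty$ and $\eta\to0$. In both cases, for every fixed $x$,
\begin{equation}\label{Lam}
\Lambda(x)\to\lambda_*e^{-x/2}\quad\text{in probability}.
\end{equation}

\head{Step 6: Decoupling the tiles.}
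Let $U=n^{-1/2}\sum_m\psi(X_m,Y_m,Y_m^*)$, where $\psi$ is real, bounded and centred. Put $\Psi_j=e^{\mathrm iU}1\{\max_{l<j}M_l\le t\}$. Then
\begin{equation}\label{rec}
\EE'\Psi_{j+1}=(1-\pi_j)\EE'\Psi_j-\mathrm{Cov}'(\Psi_j,1\{M_j>t\}).
\end{equation}
Let $M^{(j)}$ be the maximum of $\tS^{(j)}$ over the tiles before $\Gamma_j$. Let $U^{(j)}$ be $U$ with the terms of the records that have a response in $\Gamma_j$ replaced by their $\PP'$-means. The pair $(M^{(j)},U^{(j)})$ is $\PP'$-independent of $M_j$, since it depends on different coins.

Fix $\eta>0$. By \eqref{approx}, (E1) and Hoeffding's inequality, outside an event of $\PP'$-probability $O(k^{-5})$,
\[
\left|\Psi_j-e^{\mathrm iU^{(j)}}1\{M^{(j)}\le t\}\right|\le\ell^{-1}+1\{|M^{(j)}-t|\le\eta\}.
\]
The right side is also independent of $M_j$. By \eqref{approx}, its mean is at most $\Lambda(x-2\eta)-\Lambda(x+2\eta)+o(1)$. So the covariance in \eqref{rec} has modulus at most
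\[
2\pi_j\{\Lambda(x-2\eta)-\Lambda(x+2\eta)+o(1)\}+O(k^{-5}).
\]
By (E4) and Lemma~\ref{l1}, $\max_j\pi_j\to0$. Iterate \eqref{rec}, use \eqref{Lam}, let $\eta\to0$, and take expectations. With the central limit theorem for $U$, this gives
\begin{equation}\label{joint}
\EE\left(e^{\mathrm iU}1\{M\le t\}\right)\to e^{-\EE\psi^2/2}\exp(-\lambda_*e^{-x/2}).
\end{equation}
Approximation in $L^2$ extends \eqref{joint} to centred square integrable $\psi$.

\head{Step 7: Return to MAC.}
Windows of $\cM_\epsilon$ whose centre is not interior have cost (ii) equal to $o(k_*)$, so they may be discarded.

Let $d=2$. By Lemma~\ref{l4} and \eqref{approx}, the events $\{\MAC\le t\}$ and $\{M\le t\}$ differ with probability tending to $0$ as $k\to\infty$ and then $\epsilon\to0$. Since $e_\epsilon(\phi)\uparrow\cos^2\phi$, we have $\lambda_*\uparrow\lambda(\tau)$. So \eqref{joint} holds with $\MAC$ and $\lambda(\tau)$ in place of $M$ and $\lambda_*$. The first claim of Lemma~\ref{l4}, with $x$ large, shows that $\lambda(\tau)<\infty$.

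Let $d\ge3$. Attach to each $\xi\in\Xi$ its \emph{square}, the set of concentric windows whose $\log|A|$ and $\log|B|$ are within $\delta/(2\ell)$ of those of $\xi$. The squares cover all $\xi_{ij}\in\cM_{2\epsilon}$ with an interior centre. Given the record of $L_i$, a location $L_j$ from another record puts $\xi_{ij}$ into a given square centred at $L_i$ with probability at least $c\delta^2\ell^\epsilon/k$. The locations with $j>i$ come from at least $(k-i-1)/2$ other records. Hence most squares contain some $\xi_{ij}$ with $j>i$. By Lemma~\ref{l1}, the probability that $\tS>t$ at a window whose square contains none tends to $0$.

By Lemma~\ref{l3}, each square is a block of width $C\delta/\ell$, and $n\mu(\Omega_h^-)\ge c\ell^{2+\epsilon}$. There are at most $Ck_*/\delta^2$ squares. These constants do not depend on $\delta$. Take $\delta$ small and $\eta=\delta^{1/3}$, and apply Lemma~\ref{l2}(b) at $u=t$ and $u=t-\eta$, conditionally on the record of the centre. Together with \eqref{approx}, this shows that
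\[
M>t+2\eta\ \Longrightarrow\ \MAC>t\ \Longrightarrow\ M>t-2\eta,
\]
except on the event of Lemma~\ref{l4} for $\cM_{2\epsilon}$ and an event of probability at most $C\delta^{-2}\exp(-c\delta^{-1/3})+o(1)$.

By (F6), $\lambda_*$ stays bounded as $\delta\to0$. So \eqref{joint} gives $\limsup_k\PP(|M-t|\le2\eta)\le C\eta$. Let $\delta\to0$ and then $\epsilon\to0$. The events $\{\MAC\le t\}$ and $\{M\le t\}$ differ with vanishing probability, and (F6) gives
\[
\lambda_*\to(d-2)\,\frac2\pi\int_0^{\pi/2}\cos^4\phi\,d\phi=\frac38(d-2).
\]
So \eqref{joint} holds for $\MAC$ with this constant.

Taking $\psi=0$ proves parts (1) and (2). Taking all linear combinations of the components of a vector function proves part (3). \qed

\head{Proof of Theorem~\ref{t3}.}
We use a change of measure, as in Le Cam's third lemma. Let $\PP_0$ be the law under which the $Y_m^*$ are drawn from $f_{\theta_0}$, so that Theorem~\ref{t2} applies. The law in Assumption B has density
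\[
\mathcal L_n=\prod_m\frac{f_{\hat\theta}(Y_m^*|X_m)}{f_{\theta_0}(Y_m^*|X_m)}
\]
with respect to $\PP_0$. Put $H_n=\sqrt n(\hat\theta-\theta_0)$ and $V_n=n^{-1/2}\sum_m\dot l(Y_m^*|X_m)$. Taylor's formula and the uniform law of large numbers give
\[
\log\mathcal L_n=H_n^\top V_n-\tfrac12H_n^\top\mathcal IH_n+o_{P_0}(1).
\]
By Theorem~\ref{t2}(3), $(H_n,V_n)$ and the centred $\MAC$ converge jointly under $\PP_0$. The limit $(H,V)$ is Gaussian and independent of the Gumbel limit. The vectors $H$ and $V\sim N(0,\mathcal I)$ are uncorrelated, because $\EE(\dot l\mid X)=0$ and $Y,Y^*$ are conditionally independent. Hence they are independent, and $\mathcal L=\exp(H^\top V-H^\top\mathcal IH/2)$ has mean $1$.

Since $\mathcal L_n\ge0$ and $\EE_0\mathcal L_n=1$, the sequence $\mathcal L_n$ is uniformly integrable. Therefore
\[
\PP(\MAC\le t)=\EE_0\left(\mathcal L_n1\{\MAC\le t\}\right)\to\EE\mathcal L\cdot\lim\PP_0(\MAC\le t)=\lim\PP_0(\MAC\le t),
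\]
which is the limit in Theorem~\ref{t2}. \qed

\end{document}
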